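# A Short Proof of the Sample-Complexity Bound for BayesExp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sample-complexity bound of Lattimore and Hutter (2014) for Bayesian reinforcement learning with exploration. The hardest part of their argument is replaced by a one-step calculation with the Bellman equation, and the constant improves from 416 to 300. The same proof shows that a small change to the algorithm removes the logarithmic factor separating their upper and lower bounds.

## 1 Introduction

Suppose an agent with discount factor $\gamma$ acts in one of $K$ known history-based environments, without being told which. Lattimore and Hutter (2014, Theorem 4) showed that with probability at least $1-\delta$ their algorithm BayesExp is more than $\varepsilon$ from optimal on at most
$$\frac{416Kd}{\varepsilon^2(1-\gamma)^2}\log\frac{4K}{\delta^2}$$
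time-steps, where $d$ is the effective horizon. We reprove this for the same algorithm under the same assumptions.

The difficulty is that BayesExp changes its plan. The policy it currently follows may be nearly optimal while its own value is poor, because it may soon abandon that policy. The original proof groups such time-steps into *failure phases*. In each phase it expands the value over a prefix-free set of future histories that trigger exploration, and it then counts the phases with Azuma's inequality. We need none of these. A lemma with a few lines of proof shows that, for any agent, the total loss from changing plans is controlled by the suboptimality of each new plan at the moment it is adopted.

We know of no other proof of the theorem. The closest earlier analysis, by Lattimore et al. (2013), also uses failure phases and gives a weaker bound for a different algorithm. Steps 1–3 below are shortened forms of arguments of Lattimore and Hutter (2014). Within them, the Hellinger bound is that of Hutter and Muchnik (2007), and the comparison of values is a simulation lemma in the style of Kearns and Singh (2002). One-step recursions for an agent's own value are used to bound regret in discounted MDPs by Liu and Su (2020) and He et al. (2021), with a deviation term that grows with time. We avoid that term by a standard multiplicative drift argument (compare Doerr and Goldberg, 2013). A related bound for supermartingales with resets appears in Zhou et al. (2026, Lemma 9). Our contribution is Lemma 3 and its use. Apart from basic dynamic programming, the only result used without proof is Ville's inequality.

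## 2 Notation

**Histories.** The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset[0,1]$ are finite. A history $x$ is a sequence over $\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$. Its length is $\ell(x)$, its $t$th reward is $r_t$, and its first $t-1$ entries are $x_{<t}$. We write $a^+:=\max\{a,0\}$.

**Environments and Policies.** An environment $\nu$ assigns a distribution on $\mathcal O\times\mathcal R$ to each finite history and action. A policy $\sigma$ maps finite histories to actions. Started from any finite history $x$, the two generate the continuation $y$ with probability $\nu^\sigma(y|x)$, and we omit $x$ when it is empty. The $k$-step total variation distance between environments $\nu$ and $\rho$ is
$$\delta^k_x(\nu^\sigma,\rho^\sigma):=\frac12\sum_{y\in\mathcal H^k}\left|\nu^\sigma(y|x)-\rho^\sigma(y|x)\right|.$$

**Discounting and Value Functions.** Fix $\gamma\in[0,1)$ and let $p_k:=(1-\gamma)\gamma^{k-1}$, with $0^0=1$. We rescale the usual discounted value $V$ to
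$$v^\sigma_\nu(x):=(1-\gamma)V^\sigma_\nu(x)=\sum_{k=1}^\infty p_k\,\mathbb E^\sigma_\nu\left[r_{\ell(x)+k}\,\middle|\,x\right]\in[0,1].$$
For each $\nu$ fix a policy $\pi^*_\nu$ that is optimal after every history. Its values are $V^*_\nu$ and $v^*_\nu$.

## 3 Algorithm

Let $\mathcal M$ be a class of $K$ environments containing the truth $\mu$. The Bayes mixture $\xi$ is the environment with $\xi^\sigma=\frac1K\sum_{\nu\in\mathcal M}\nu^\sigma$ for all $\sigma$, defined arbitrarily after histories that no member of $\mathcal M$ can produce. The following lemma will control both the prediction errors of $\xi$ and the cost of changing plans.

**Lemma 1.** *Let $W_1,W_2,\ldots\ge1$ be adapted to a filtration of finite $\sigma$-algebras with conditional expectations $\mathbb E_n$. Suppose $W_1\le w$, and let $c_n:=1-\mathbb E_n[W_{n+1}]/W_n$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
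$$\sum_{n\le m}c_n\le\log\frac w\alpha\qquad\text{for all }m.$$

*Proof.* The process $Z_n:=W_n\exp(\sum_{i<n}c_i)$ is a positive supermartingale, because $\mathbb E_nZ_{n+1}=(1-c_n)e^{c_n}Z_n\le Z_n$. Ville's (1939) inequality says that such a process ever exceeds $\mathbb E[Z_1]/\alpha$ with probability at most $\alpha$. Outside that event, $\exp(\sum_{n\le m}c_n)\le Z_{m+1}\le w/\alpha$. □

Given $\varepsilon$ and $\delta$, the parameters of BayesExp are
$$\eta:=\frac{\varepsilon(1-\gamma)}4,\qquad L:=\log\frac{4K}{\delta^2},\qquad d:=\min\left\{k\in\{1,2,\ldots\}:\gamma^k\le\frac\eta3\right\}.$$
Here $\eta$ is the $\varepsilon_1$ of Lattimore and Hutter (2014), and $d$ is their horizon rounded up to an integer (see Remark 4).

**Algorithm 1.** BayesExp

Set $D(\nu)\leftarrow0$ for all $\nu$ and repeat the following, where $x$ is the history at the start of the iteration.

1. $\Pi^*\leftarrow\{\pi^*_\nu:\nu\in\mathcal M\}\cup\{\pi^*_\xi\}$.
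2. $\Delta\leftarrow\max_{\sigma\in\Pi^*,\,\nu\in\mathcal M}\delta^d_x(\nu^\sigma,\xi^\sigma)$. Let $(\sigma,\hat\nu)$ attain the maximum.
3. If $\Delta>\eta$, *explore*: add $\delta^d_x(\nu^\sigma,\xi^\sigma)^2$ to every $D(\nu)$, follow $\sigma$ for $d$ time-steps, and delete from $\mathcal M$ every $\nu$ with $D(\nu)>L$.
4. Otherwise *exploit*: set $\sigma\leftarrow\pi^*_\xi$, add $\delta^1_x(\nu^\sigma,\xi^\sigma)^2$ to every $D(\nu)$, and follow $\sigma$ for one time-step.

Ties are broken by a fixed rule, $\Delta=0$ if $\mathcal M$ is empty, and $\xi$ always mixes the input class.

**Rounds and Phases.** Each iteration is a *round*. A round that explores is an *exploration phase*, and $\hat\nu$ is its *witness*. We write $E$ for the set of time-steps at which exploration phases begin.

**Indices.** We write $\sigma_t$, $\mathcal M_t$ and $\Delta_t$ for the values in force when the $t$th action is taken. The policy $\sigma_t$ is the current *plan*. It should be distinguished from the policy $\pi$ of the whole algorithm.

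## 4 Upper Bound on Sample-Complexity

**Theorem 2.** *Let $\varepsilon,\delta>0$ and $\mu\in\mathcal M$, and let $\pi$ be the policy of Algorithm 1. Then*
$$\mu^\pi\left(\sum_{t=1}^\infty\mathbb 1\left\{V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})>\varepsilon\right\}>\frac{300Kd}{\varepsilon^2(1-\gamma)^2}\log\frac{4K}{\delta^2}\right)\le\delta.$$

Call a time-step counted by this sum a *mistake*. We separate the suboptimality of the plan from the loss caused by not keeping to it:
$$g_t:=(v^*_\mu-v^{\sigma_t}_\mu)(x_{<t}),\qquad u_t:=(v^{\sigma_t}_\mu-v^\pi_\mu)^+(x_{<t}).\tag{1}$$
Every mistake has $g_t+u_t>4\eta$.

**Proof Overview**

(a) With high probability $\mu$ is never deleted.

(b) The deletion rule bounds $S:=\sum_{t\in E}\Delta_t$, and hence the time spent exploring.

(c) At the start of a round, $g_t$ is of order $\max\{\Delta_t,\eta\}$ at most. A mistake while exploiting therefore needs $u_t$ to be large.

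(d) This is rare, because the next lemma bounds $\sum_tu_t$ in terms of $S$.

**Lemma 3.** *Let $\mu$ be any environment and $\pi$ any policy. Suppose each $x_{<t}$ determines a policy $\sigma_t$ with $\sigma_t(x_{<t})=\pi(x_{<t})$. Put $\sigma_0:=\sigma_1$ and define $g_t,u_t$ by (1). For $\alpha\in(0,1)$, with $\mu^\pi$-probability at least $1-\alpha$,*
$$\frac{1-\gamma}2\sum_{t=1}^\infty u_t\le\sum_{t:\,\sigma_t\ne\sigma_{t-1}}g_t+\log\frac2\alpha.$$

*Proof.* Write $\mathbb E_t$ for expectation given $x_{<t}$, and let
$$b_t:=g_t\,\mathbb 1\{\sigma_t\ne\sigma_{t-1}\},\qquad\tilde u_t:=(v^{\sigma_{t-1}}_\mu-v^\pi_\mu)^+(x_{<t}).$$
Then $\tilde u_t\le u_t+b_t$. This is an equality if the plan is unchanged, and otherwise follows from $v^{\sigma_{t-1}}_\mu\le v^*_\mu$. Since $\sigma_t$ and $\pi$ take the same action at time $t$, subtracting their Bellman equations gives
$$(v^{\sigma_t}_\mu-v^\pi_\mu)(x_{<t})=\gamma\,\mathbb E_t\left[(v^{\sigma_t}_\mu-v^\pi_\mu)(x_{<t+1})\right].$$
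Thus $u_t\le\gamma\,\mathbb E_t\tilde u_{t+1}$, and so $\mathbb E_t\tilde u_{t+1}-u_t\ge(1-\gamma)\mathbb E_t\tilde u_{t+1}\ge(1-\gamma)u_t$. Now apply Lemma 1 to $W_t:=2-\tilde u_t\in[1,2]$, for which
$$c_t=\frac{\mathbb E_t\tilde u_{t+1}-\tilde u_t}{W_t}\ge\frac{(1-\gamma)u_t-b_t}{W_t}\ge\frac{1-\gamma}2u_t-b_t.\qquad\square$$

*Proof (of Theorem 2).* The claim is trivial if $\delta\ge1$ or $\varepsilon(1-\gamma)\ge1$. Assume otherwise, so that $L>1$ and $\eta<1/4$.

**Step 1: The Truth Survives.** Let $z_n$ be the history at the start of round $n$. It determines the plan and the length of that round. Let $P$ and $Q$ be the laws of the round's outcome $y$ under $\mu$ and $\xi$, given $z_n$. Define
$$W_n:=\sqrt{K\xi^\pi(z_n)/\mu^\pi(z_n)}\ge1.$$
Then $W_1=\sqrt K$ and $W_{n+1}/W_n=\sqrt{Q(y)/P(y)}$, so in Lemma 1 we have $c_n=1-\sum_y\sqrt{P(y)Q(y)}$. By Cauchy–Schwarz, the round increases $D(\mu)$ by
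$$\Big(\frac12\sum|P-Q|\Big)^2\le\frac14\sum\big(\sqrt P-\sqrt Q\big)^2\sum\big(\sqrt P+\sqrt Q\big)^2=c_n(2-c_n)\le2c_n.$$
Hence, with probability at least $1-\delta/2$, we have $D(\mu)\le2\log(2\sqrt K/\delta)=L$ at all times, and $\mu$ is never deleted.

From now on we work on the event that this holds together with the conclusion of Lemma 3 for $\alpha=\delta/2$. This event has probability at least $1-\delta$, and the rest of the proof is deterministic.

**Step 2: Bounding Exploration.** Suppose $\nu$ is the witness of phases beginning at $t_1<\dots<t_m$. It survived the first $m-1$ of them, so $\sum_{i<m}\Delta_{t_i}^2\le L$. Since $\eta<\Delta_{t_i}\le1$, this gives $\sum_{i\le m}\Delta_{t_i}\le L/\eta+1$. Summing over $\nu$,
$$S=\sum_{t\in E}\Delta_t\le K\Big(\frac L\eta+1\Big)\le\frac{5KL}{4\eta}.\tag{2}$$

**Step 3: The Quality of Plans.** Let a round begin at time $t$ with plan $\sigma_t=\pi^*_\rho$, where $\rho\in\mathcal M_t\cup\{\xi\}$, and put $\beta:=\Delta_t+\eta/3$. All values in this step are taken at $x_{<t}$. By Lemma 6 in the appendix, $|v^\sigma_\nu-v^\sigma_\xi|\le\beta$ for all $\nu\in\mathcal M_t$ and all $\sigma$ in the current $\Pi^*$. Therefore
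$$g_t\overset{(a)}\le\big(v^{\pi^*_\mu}_\mu-v^{\pi^*_\mu}_\rho\big)+\big(v^{\pi^*_\rho}_\rho-v^{\pi^*_\rho}_\mu\big)\overset{(b)}\le\begin{cases}2\beta&\text{if }\rho=\xi,\\4\beta&\text{otherwise,}\end{cases}$$
where (a) holds because $\pi^*_\rho$ is optimal in $\rho$, and (b) uses $\mu\in\mathcal M_t$ and the triangle inequality through $\xi$. It follows that
$$g_t\le\tfrac83\eta\ \text{ when exploiting},\qquad g_t\le\tfrac{16}3\Delta_t\ \text{ for }t\in E.\tag{3}$$

**Step 4: Counting Mistakes.** The plan changes only at the start of an exploration phase, or at an exploitation time-step directly after one. By (3),
$$\sum_{t:\,\sigma_t\ne\sigma_{t-1}}g_t\le\sum_{t\in E}\Big(\tfrac{16}3\Delta_t+\tfrac83\eta\Big)\le8S.$$
Let $N$ be the number of mistakes made while exploiting. By (3) again, each of them has $u_t>4\eta-\frac83\eta=\frac43\eta$. Lemma 3 and $\log(4/\delta)\le L$ now give $\frac23\eta(1-\gamma)N\le8S+L$, that is,
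$$N\le\frac{12S+\frac32L}{\eta(1-\gamma)}.\tag{4}$$
Exploration occupies $d|E|\le dS/\eta$ time-steps. By (2) and (4), the total number of mistakes is at most
$$\frac{KL}{\eta^2}\Big(\frac{5d}4+\frac{16}{1-\gamma}\Big)=\frac{KL}{\varepsilon^2(1-\gamma)^2}\Big(20d+\frac{256}{1-\gamma}\Big).\tag{5}$$
Bernoulli's inequality gives $d(1-\gamma)\ge1-\gamma^d\ge11/12$, so the last bracket is at most $300d$. □

*Remark 4.* Two conventions in Section 3 do not weaken the result.

(i) Lattimore and Hutter write the horizon as $d_0=\log(\eta/3)/\log\gamma$ and treat it as a positive integer. For any real $d_0\ge1$ we have $d\le2d_0$ and $d_0(1-\gamma)\ge11/12$. The last bracket in (5) is then at most $320d_0$, still below their $416d_0$.

(ii) Their pseudo-code could be read as rebuilding $\xi$ from the surviving environments. In that case take $W_n^2:=\sum_\nu\nu^\pi(z_n)/\mu^\pi(z_n)$ in Step 1, where $\nu$ ranges over the set consisting of $\mu$ and the survivors. Deletions at the end of round $n$ only lower $W_{n+1}$, so the increment of $D(\mu)$ is at most $2c_n$ in every round that begins with $\mu$ present. This suffices for Step 1. The other steps are unchanged, since $\xi$ changes only at the end of an exploration phase.

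## 5 Matching the Lower Bound

The horizon $d$ enters (5) only through the time spent exploring, which suggests letting the phases vary in length. Replace line 2 of Algorithm 1 by
$$\Delta\leftarrow\max_{\sigma\in\Pi^*,\,\nu\in\mathcal M}\ \sum_{k=1}^\infty p_k\,\delta^k_x(\nu^\sigma,\xi^\sigma),$$
again with maximiser $(\sigma,\hat\nu)$. In line 3, let $d$ be the least $k\ge1$ such that
$$\delta^k_x(\hat\nu^\sigma,\xi^\sigma)^2\ge\tfrac12\Delta^2\big(1+(1-\gamma)k\big).\tag{6}$$
Such a $k$ exists. Under the weights $p_k$, the left side has mean at least $\Delta^2$ by Jensen's inequality, and the right side has mean exactly $\Delta^2$.

**Theorem 5.** *If $\mu\in\mathcal M$, then with probability at least $1-\delta$ the modified algorithm makes at most*
$$\frac{784K}{\varepsilon^2(1-\gamma)^3}\log\frac{4K}{\delta^2}$$
*mistakes.*

*Proof.* As before, assume $\delta<1$ and $\eta<1/4$. Step 1 applies because the length of each round is fixed at its start. Step 3 applies by the first inequality of Lemma 6. Hence (4) holds with probability at least $1-\delta$.

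Let $X$ be the total time spent exploring. As in Step 2, the increments that an environment receives as a witness sum to at most $L+1\le2L$. Summing (6) over all phases and using $\Delta_t>\eta$ gives $\eta S+\eta^2(1-\gamma)X\le4KL$. The number of mistakes is therefore at most
$$X+N\le\frac{\eta^2(1-\gamma)X+12\eta S+\frac32\eta L}{\eta^2(1-\gamma)}\le\frac{49KL}{\eta^2(1-\gamma)}=\frac{784KL}{\varepsilon^2(1-\gamma)^3}.\qquad\square$$

For $K\ge2$, $\gamma\ge1/2$ and small $\varepsilon,\delta$, this has the same order as the lower bound stated by Lattimore and Hutter (2014, Theorem 9), which we do not reprove.

## 6 Conclusion

The sample-complexity bound for BayesExp follows from two applications of one supermartingale inequality, first to a likelihood ratio and then to a difference of values. The second application looks only one step ahead. This is why failure phases are unnecessary, and why the bound on mistakes made while exploiting does not contain the factor $\log\frac1{\varepsilon(1-\gamma)}$. Lemma 3 assumes nothing about how plans are chosen, so it may also shorten the analysis of other algorithms that alternate between exploration and exploitation.

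## References

Doerr, B., Goldberg, L.A.: Adaptive drift analysis. Algorithmica 65(1), 224–250 (2013)

He, J., Zhou, D., Gu, Q.: Nearly minimax optimal reinforcement learning for discounted MDPs. In: Advances in Neural Information Processing Systems (2021). arXiv:2010.00587

Hutter, M., Muchnik, A.: On semimeasures predicting Martin-Löf random sequences. Theoretical Computer Science 382(3), 247–261 (2007)

Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time. Machine Learning 49(2–3), 209–232 (2002)

Lattimore, T., Hutter, M.: Bayesian reinforcement learning with exploration. In: ALT 2014. LNAI, vol. 8776, pp. 170–184. Springer (2014)

Lattimore, T., Hutter, M., Sunehag, P.: The sample-complexity of general reinforcement learning. In: Proceedings of the 30th International Conference on Machine Learning (2013). arXiv:1308.4828

Liu, S., Su, H.: Regret bounds for discounted MDPs. arXiv:2002.05138 (2020)

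Ville, J.: Étude critique de la notion de collectif. Gauthier-Villars, Paris (1939)

Zhou, R., Zhang, Z., Fazel, M., Du, S.S.: Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854 (2026)

## A Comparing Value Functions

**Lemma 6.** *For all environments $\nu,\rho$, policies $\sigma$, finite histories $x$ and integers $d\ge1$,*
$$\left|v^\sigma_\nu(x)-v^\sigma_\rho(x)\right|\le\sum_{k=1}^\infty p_k\,\delta^k_x(\nu^\sigma,\rho^\sigma)\le\delta^d_x(\nu^\sigma,\rho^\sigma)+\gamma^d.$$

*Proof.* The reward $r_{\ell(x)+k}$ is a $[0,1]$-valued function of the next $k$ steps, so its expectations under $\nu^\sigma$ and $\rho^\sigma$ differ by at most $\delta^k_x$. This gives the first inequality. The second holds because $\delta^k_x$ is non-decreasing in $k$ and at most $1$, while $\sum_{k>d}p_k=\gamma^d$. □
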